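\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmax}{arg\,max}
\let\hat\widehat

\title{How Many Non-Gaussian Directions Can\\ Wasserstein Projection Pursuit Find?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

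\begin{abstract}
Wasserstein projection pursuit estimates a $k$-dimensional non-Gaussian subspace of $\R^p$ from $n$ observations by extracting one direction at a time. It is known that, at a high signal-to-noise ratio, each extracted direction is close to the signal subspace once $p/n$ is a small constant. We ask whether the same holds for the \emph{span} of these directions, and find that the answer changes at $k\approx\log^2(n/p)$. For every subgaussian model with a fixed gap between signal and noise, $n\ge p\,e^{C\sqrt{k\log k}}$ observations suffice to recover the subspace and its dimension. Conversely, for any prescribed signal-to-noise ratio, there are well-conditioned Gaussian mixtures on which $n=p\,e^{c\sqrt k}$ observations give a span containing a direction of almost pure noise, even though every step is solved to global optimality. For distributions with a Gaussian convolution factor the logarithm can be removed, so that the worst-case sample size is $p\,e^{\Theta(\sqrt k)}$.
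\end{abstract}

\section{Introduction}
Projection pursuit \cite{FT74,Hub85} summarises a high-dimensional sample by a few linear projections that score highly on some index of interest. When several projections are wanted, they are usually obtained by \emph{deflation}: one finds the best direction, passes to its orthogonal complement, and repeats. The data are then projected onto the span of the directions found. It is therefore the accuracy of the span that matters for dimensionality reduction.

When the index is the variance, deflation is harmless. It returns the leading eigenspace of the sample covariance matrix, and it tolerates inexact steps \cite{AZL16,JKL24}. Errors also do not accumulate for nearly orthogonally decomposable tensors \cite{MHG15}, which arise from independent sources. Non-Gaussian component analysis \cite{BKS06} has neither structure. The signal is independent of the noise, but its own coordinates may depend on each other in any way.

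Mukherjee, Mukherjee and Ghoshdastidar \cite{MMG23} studied this problem with the $2$-Wasserstein distance from the standard Gaussian $\Phi$ as the index. Given $X_1,\dots,X_n\in\R^p$, their procedure is
\begin{equation}\label{eq:proc}
\hat v_j\in\argmax_{|u|=1,\ u\perp\hat v_1,\dots,\hat v_{j-1}} d_{W_2}\Big(\frac1n\sum_{i=1}^n\delta_{u^\top X_i},\Phi\Big),\qquad j=1,2,\dots
\end{equation}
For small $p/n$ they bound the noise component of each of $\hat v_1,\dots,\hat v_k$ by $2/\SNR$, where $\SNR$ is a signal-to-noise ratio recalled below. They also estimate $k$ correctly when $k+1<\SNR^2/4$. For the span, their bound gives only $2\sqrt k/\SNR$, since the $k$ small errors might all point the same way. Can sampling noise really line them up? How large must $n/p$ be, as a function of $k$, to prevent this?

Earlier work does not settle the question. The papers \cite{DF84,BKN18,MZ22} describe the projections that can be found in Gaussian data. The recent papers \cite{LAH26,JBB26} use the same Wasserstein index for independent sources, and \cite{LAH26} proves consistency of the joint maximiser over orthogonal matrices. For dependent signals, the sequential algorithms of Vempala and Xiao \cite{VX11} and of Tan and Vershynin \cite{TV18} have guarantees that are, respectively, doubly exponential and exponential in $k$. Goyal and Shetty \cite{GS19} identify error accumulation as a main reason, and obtain a polynomial algorithm by removing Gaussian directions instead. These results are upper bounds, and they concern other procedures. We know of no lower bound showing that the accumulation really occurs, nor of a subexponential upper bound for \eqref{eq:proc}.

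\textbf{Our contributions.} We show that the worst-case accumulation of error in \eqref{eq:proc} is a stretched exponential in $k$. First, in the model of \cite{MMG23}, errors are amplified by at most $Ck^3\exp(C\sqrt{k\log 2k}/\SNR)$. No smoothness is assumed, and the noise need not be exactly Gaussian. The bound tends to zero with $p/n$, so it also removes the error floor $2/\SNR$ and the restriction $k+1<\SNR^2/4$. If the distribution has a Gaussian convolution factor, the logarithm disappears. Second, we construct Gaussian mixtures on which ordinary sampling noise is amplified by $e^{c\sqrt k}$, until a whole signal direction is replaced by a noise direction. Their tails, gap and signal-to-noise ratio are controlled uniformly in $k$. The construction is inspired by Kahan's example for pivoted QR factorisation \cite{Kah66}, a triangular matrix that is far closer to singular than its pivots suggest. In our setting the analogues of the pivots must stay in a fixed range, and this leads to the exponent $\sqrt k$.

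\section{Set-up}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $P_V$ for the orthogonal projection onto $V$. The symbol $\Phi$ denotes both the standard Gaussian law and its distribution function, and $\varphi$ is its density. Let $X,X_1,\dots,X_n$ be i.i.d.\ with law $\Psi$ on $\R^p$, and let $\Psi_n$ be the empirical law of the sample. With $u\sharp\Psi$ the law of $u^\top X$, put
\[
f(u)=d_{W_2}(u\sharp\Psi,\Phi),\qquad \hat f(u)=d_{W_2}(u\sharp\Psi_n,\Phi).
\]

\begin{assumption}\label{ass}
There are $\sigma,\kappa>0$ and a subspace $U$ of dimension $1\le k<p$, with orthogonal complement $W$, such that the following hold.
\begin{enumerate}
\item $\E X=0$, $\E XX^\top=I$, and $\Prob(|u^\top X|\ge t)\le2e^{-t^2/2\sigma^2}$ for all unit $u$ and all $t>0$.
\item $P_UX$ and $P_WX$ are independent.
\item $d_{\min}^2-d_W^2\ge2\kappa$, where $d_{\min}=\min_{u\in U,|u|=1}f(u)$ and $d_W=\max_{u\in W,|u|=1}f(u)$.
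\end{enumerate}
\end{assumption}

This is the model of \cite{MMG23}, with the tail condition imposed on one-dimensional marginals. As there, we put $d=\max_{|u|=1}f(u)$ and
\[
\SNR^2=\frac{d^2-d_W^2}{d^2-d_{\min}^2}\in(1,\infty].
\]
The function $f$ is $1$-Lipschitz, and $f^2\le2$ on the unit sphere. We use one inequality from \cite{MMG23}. If $u=a+b$ is a unit vector with $a\in U$ and $b\in W$, then
\begin{equation}\label{eq:sub}
f(u)^2\le|a|^2f(a/|a|)^2+|b|^2d_W^2,
\end{equation}
where the first term is zero if $a=0$. It follows by coupling the two parts with independent Gaussians.

\begin{definition}
The error of a $k$-dimensional subspace $V$ is $\err(V)=\max\{|P_Wv|:v\in V,\ |v|=1\}$, the sine of its largest principal angle with $U$. We write $\hat V=\spn(\hat v_1,\dots,\hat v_k)$.
\end{definition}

\begin{definition}
Orthonormal vectors $v_1,\dots,v_k$ are \emph{$\epsilon$-greedy} if $f(v_j)^2\ge f(u)^2-2\epsilon$ for every $j$ and every unit $u\perp v_1,\dots,v_{j-1}$.
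\end{definition}

If $|\hat f^2-f^2|\le\epsilon$ on the unit sphere, the output of \eqref{eq:proc} is $\epsilon$-greedy. All our statements hold however ties in \eqref{eq:proc} are broken.

\begin{definition}
A random vector has a \emph{Gaussian factor of size $s>0$} if it is distributed as $X'+sG$, with $G$ standard Gaussian and independent of $X'$.
\end{definition}

\begin{example}\label{ex}
Let $\Sigma$ be a random matrix that acts as the identity on $W$ and satisfies $\E\Sigma=I$ and $\frac12I\preceq\Sigma\preceq2I$. Given $\Sigma$, let $X$ be centred Gaussian with covariance $\Sigma$. Then parts 1 and 2 of Assumption~\ref{ass} hold with $\sigma=\sqrt2$, we have $d_W=0$, and $X$ has a Gaussian factor of size $1/\sqrt2$.
\end{example}

Finally, for a square-integrable real random variable $Y$, let $N(Y)=\sup\E[YZ]$, the supremum being over couplings with $Z\sim\Phi$. This is a seminorm, $N(Y)\le\|Y\|_2$, and the squared Wasserstein distance of $Y$ from $\Phi$ is $\E Y^2+1-2N(Y)$. We abbreviate $N(u)=N(u^\top X)$. Thus $N$ is convex and $1$-Lipschitz on $\R^p$, and $f^2=2-2N$ on the unit sphere.

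\section{Main results}
At each step of \eqref{eq:proc} two effects compete. Tilting the new direction towards $W$ lowers the index, because it adds independent noise. But if earlier directions are already tilted, it also permits a small move inside $U$ that orthogonality would otherwise forbid, and this move may raise the index. Since $f$ need not be differentiable, we cannot compare the effects by a Taylor expansion. The next proposition compares them directly: wherever $N$ is sharply curved, independent noise is correspondingly expensive.

\begin{proposition}\label{prop}
Let $Y,A,B$ be square-integrable, with $|A|\le M$ and with $B$ independent of $Y$. Suppose $\Prob(|B-B'|\ge1)\ge c_B>0$, where $B'$ is an independent copy of $B$. Then for all $t,\beta>0$,
\[
N(Y+tA)+N(Y-tA)-2N(Y)\le\frac{64}{c_B}\Big\lceil\frac{2tM}{\beta}\Big\rceil^2\big(N(Y+\beta B)-N(Y)\big).
\]
\end{proposition}

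Here $A$ may depend on $Y$ arbitrarily. The proposition leads to a deterministic stability bound.

\begin{theorem}[Errors grow at most like a stretched exponential]\label{thm:upper}
Under Assumption~\ref{ass} there is $C=C(\sigma,\kappa)$ such that the span $V$ of any $\epsilon$-greedy sequence satisfies
\[
\err(V)\le Ck^3\sqrt\epsilon\,\exp\Big(\frac{C\sqrt{k\log2k}}{\SNR}\Big).
\]
If $X$ has a Gaussian factor of size $s$, the same holds without the factor $\log2k$, with $C=C(\sigma,\kappa,s)$.
\end{theorem}

Its statistical consequence is proved in Appendix~\ref{app:cor1}. We have not optimised the powers of $k$ and $p/n$.

\begin{corollary}[Recovery of the subspace and its dimension]\label{cor:upper}
Under Assumption~\ref{ass} there are $C,c>0$, depending on $\sigma$ and $\kappa$, such that for $n\ge p$ the following hold with probability at least $1-Ce^{-p}$. We have $|\hat f^2-f^2|\le C(p/n)^{1/5}$ on the unit sphere, and
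\[
\err(\hat V)\le Ck^3(p/n)^{1/10}\exp\Big(\frac{C\sqrt{k\log2k}}{\SNR}\Big).
\]
If the right side is at most $c$, exactly $k$ of the values $\hat f(\hat v_j)^2$, $j\le p$, exceed $(d_{\min}^2+d_W^2)/2$. With a Gaussian factor of size $s$, the factor $\log2k$ can be dropped and the constants also depend on $s$.
\end{corollary}

The exponential factor cannot be avoided.

\begin{theorem}[The recovered span can contain almost pure noise]\label{thm:lower}
For every $R\ge1$ there are $\kappa_R,C_R>0$ with the following property. Let $\eta\in(0,1)$, let $\gamma>0$ be small enough in terms of $R$ and $\eta$, and let
\[
k\ge C_R\log^2(1/\gamma).
\]
There is a finite mixture $\Psi_0$ of centred Gaussians on $\R^k$ such that $\Psi=\Psi_0\otimes\Phi^{\otimes(p-k)}$ is as in Example~\ref{ex}, satisfies Assumption~\ref{ass} with $\kappa=\kappa_R$, and has $\SNR\ge R$. As $n,p\to\infty$ with $p/n\to\gamma$, with probability tending to one,
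\[
\min_{v\in\hat V,\ |v|=1}|P_Uv|\le\eta\qquad\text{and}\qquad\hat f(\hat v_{k+1})\ge d_{\min}-3\eta .
\]
\end{theorem}

The mechanism is as follows. The signal coordinates are split into blocks of size $m$, and the index has a peak near each coordinate vector. Each peak has a slope of order $K/\sqrt m$ towards the normalised sum of the previous block, where $K$ is a large constant. If that sum has been tilted towards $W$, all $m$ new directions inherit a small copy of the tilt. The copies add up coherently, so the tilt grows by a factor proportional to $K$ per block. To make the procedure visit the blocks in order, the peaks must be lowered from one block to the next. A drop of the order of the squared slope, $K^2/m$, is enough. A fixed range of heights therefore accommodates a number of blocks of order $m$, and $k$ is of order $m^2$.

Together, the two theorems identify the worst-case sample size. Fix $R\ge1$, $\sigma\ge\sqrt2$ and $0<\kappa\le\kappa_R$, and consider the distributions satisfying Assumption~\ref{ass} with $\SNR\ge R$. Call $\gamma>0$ \emph{safe} for $k$ if $\Prob(\err(\hat V)\le1/2)\to1$ along every sequence of such distributions with $\dim U=k$, $p\to\infty$ and $p/n\to\gamma$. Let $\gamma_k$ be the infimum of the ratios that are not safe.

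\begin{corollary}[The critical ratio]\label{cor:ratio}
There are $c,C>0$ such that, for all large $k$,
\[
c\sqrt k\le\log(1/\gamma_k)\le C\sqrt{k\log k}.
\]
If the class is restricted to distributions with a Gaussian factor of size $1/\sqrt2$, then $\log(1/\gamma_k)\asymp\sqrt k$.
\end{corollary}

The dimension estimate $\hat k$ of \cite{MMG23} is the first $j$ for which $\hat f(\hat v_{j+1})<\sqrt{1-4\delta^2}\,d+\delta^2d/2+C_\sigma n^{-1/4}$, where $\delta^2=1-d_{\min}^2/d^2$. Some restriction on $k$ is necessary for it to work.

\begin{corollary}[The stopping rule overcounts]\label{cor:stop}
For the distributions constructed in Theorem~\ref{thm:lower}, with $\eta$ small enough in terms of $R$, we have $\Prob(\hat k>k)\to1$.
\end{corollary}

These failures are caused by deflation, not by a lack of information in the data. Indeed, let $\widetilde V$ maximise $\min_{u\in V,|u|=1}\hat f(u)$ over all $k$-dimensional subspaces $V$. If $|\hat f^2-f^2|\le\epsilon$, then by \eqref{eq:sub} every unit $u\in\widetilde V$ satisfies
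\[
d_{\min}^2-2\epsilon\le f(u)^2\le d^2-|P_Wu|^2(d^2-d_W^2).
\]
So on the same data as in Theorem~\ref{thm:lower} we have $\err(\widetilde V)^2\le R^{-2}+C\gamma^{1/5}/\kappa_R$, whatever the value of $k$.

\section{Conclusion}
In the worst case, sequential Wasserstein projection pursuit can recover about $\log^2(n/p)$ directions. Beyond that, accuracy of the individual directions does not imply accuracy of their span.

Three points remain open. For general subgaussian distributions our exponents differ by a factor $\sqrt{\log k}$. The lower bound holds for every prescribed signal-to-noise ratio, but it does not match the dependence on $\SNR$ in Theorem~\ref{thm:upper}. Finally, the constants in the construction are very large, and we do not know how often the instability appears for typical signals at practical sample sizes.

\section{Proofs}
Let $\cI=\varphi\circ\Phi^{-1}$ on $[0,1]$. This function is concave, symmetric about $1/2$ and zero at the endpoints, with $\cI'=-\Phi^{-1}$ and $\cI''=-1/\cI$. The supremum defining $N(Y)$ is attained by the monotone coupling. So if $Y$ has distribution function $F$, then
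\begin{equation}\label{eq:iso}
N(Y)=\int_\R\E[Z\mathbf 1_{Y>y}]\,dy=\int_\R\cI(F(y))\,dy .
\end{equation}
In particular, $N$ is a concave function of the law of $Y$. Also $N(Y')\ge N(Y)$ whenever $\E[Y'\mid Y]=Y$, as one sees by taking $Z$ optimal for $Y$ and conditionally independent of $Y'$ given $Y$.

\subsection{Proof of Proposition~\ref{prop}}
\begin{proof}
Put $J(x,y)=\cI(\frac{x+y}2)-\frac12(\cI(x)+\cI(y))$ and $G(x)=\int_0^x\cI^{-1/2}$. We first show that
\begin{equation}\label{eq:JG}
\tfrac1{64}(G(y)-G(x))^2\le J(x,y)\le\tfrac12(G(y)-G(x))^2 .
\end{equation}
Let $x<y$, $z=(x+y)/2$ and $\theta(q)=\min(q-x,y-q)$. Then $J(x,y)=\frac12\int_x^y\theta/\cI$. Concavity and nonnegativity give
\[
\frac{2\theta(q)}{y-x}\,\cI(z)\le\cI(q)\le2\cI(z),\qquad x\le q\le y.
\]
Hence, in units of $(y-x)^2/\cI(z)$, the quantity $J(x,y)$ lies in $[\frac1{16},\frac14]$ and $(G(y)-G(x))^2$ lies in $[\frac12,4]$. This proves \eqref{eq:JG}.

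Let $F$ be the distribution function of $Y$, and for $h\ge0$ put
\[
\omega(h)^2=\int_\R\big(G(F(y+h))-G(F(y))\big)^2dy .
\]
The function $\omega$ is subadditive by the triangle inequality, and nondecreasing because $G\circ F$ is monotone. Thus $\omega(h)\le\lceil h/\beta\rceil\omega(\beta)$.

Let $\tau$ be a fair sign independent of $(Y,A)$. Choose a sign $\tau'$ with $\E[M\tau'\mid Y,A,\tau]=\tau A$. Then $\E[\tau'\mid Y]=0$, so $\tau'$ is a fair sign independent of $Y$. By the two properties stated after \eqref{eq:iso},
\[
N(Y+tA)+N(Y-tA)\le2N(Y+t\tau A)\le2N(Y+tM\tau').
\]
By \eqref{eq:iso} and \eqref{eq:JG}, the left side of the proposition is therefore at most
\[
2\int J\big(F(y-tM),F(y+tM)\big)\,dy\le\omega(2tM)^2\le\lceil2tM/\beta\rceil^2\omega(\beta)^2 .
\]
On the other hand, $Y+\beta B$ has distribution function $\frac12\E[F(y-\beta B)+F(y-\beta B')]$. Jensen's inequality gives
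\[
N(Y+\beta B)-N(Y)\ge\E\int J\big(F(y-\beta B),F(y-\beta B')\big)\,dy\ge\tfrac1{64}\E\,\omega(\beta|B-B'|)^2\ge\tfrac{c_B}{64}\,\omega(\beta)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
For Gaussian factors we use the following one-dimensional form of well-known contraction and stability properties of optimal maps (compare \cite{Caf00,Gig11}). It is proved in Appendix~\ref{app:factor}.

\begin{lemma}\label{lem:factor}
Let $Y\in L^2$ have distribution function $F$ and a Gaussian factor of size $s$. Then $T=\Phi^{-1}\circ F$ is $1/s$-Lipschitz. For every $A\in L^2$,
\[
N(Y+A)\le N(Y)+\E[AT(Y)]+\|A\|_2^2/(2s).
\]
If $Z\sim\Phi$ satisfies $\E[(Y+A)Z]=N(Y+A)$, then $\|Z-T(Y)\|_2\le2\|A\|_2/s$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $\epsilon>0$. Constants $C,c$ depend only on $\sigma$ and $\kappa$, and on $s$ in the Gaussian factor case. In the general case, choose $M=C\sqrt{\log2k}\ge1$ so large that every unit marginal $A=w^\top X$ satisfies $\|A\mathbf 1_{|A|>M}\|_2\le(kM)^{-2}$. In the Gaussian factor case put $M=1$. In both cases put $\mu=(kM)^{-2}$.

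Write $v_j=a_j+b_j$ with $a_j\in U$ and $b_j\in W$, and let $\beta_j=|b_j|$. For $j\le k$ put
\[
U_j=U\cap\{v_1,\dots,v_{j-1}\}^\perp,\qquad N_j=\min\{N(u):u\in U_j,\ |u|=1\}.
\]
The $N_j$ are nondecreasing, $N_k-N_1\le(d^2-d_{\min}^2)/2\le\SNR^{-2}$, and $N(v_j)\le N_j+\epsilon$. Let $q_j=N_{j+1}-N_j+\mu$ for $j<k$, let $q_k=0$, and define
\[
x_j=\Big(\epsilon+\sum_{i\le j}\beta_i^2\Big)^{1/2},\qquad y_j=\sum_{i\le j}q_ix_i .
\]
We claim that, for a small enough $c$,
\begin{equation}\label{eq:claim}
x_{j-1}\le c\sqrt\mu/M\quad\Longrightarrow\quad\beta_j^2\le C\epsilon+CM^2x_{j-1}y_{j-1}.
\end{equation}
In Steps 1--3 we prove this claim, writing $x=x_{j-1}$, $y=y_{j-1}$ and $\beta=\beta_j$. We may assume $\beta>0$.

\emph{Step 1: the cost of tilting.} We have $f(v_j)^2\ge d_{\min}^2-2\epsilon\ge d_W^2+\kappa$. By \eqref{eq:sub}, this forces $|a_j|^2\ge\kappa/2$. Put $a=a_j/|a_j|$ and define $r$ by
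\[
N(v_j)-N(a)=r\beta^2 .
\]
Another application of \eqref{eq:sub} gives $r\ge\kappa$.

The Gram matrix of $a_1,\dots,a_{j-1}$ is the identity minus that of $b_1,\dots,b_{j-1}$, so it is at least $\frac14I$. Let $e_1,\dots,e_{j-1}$ be their Gram--Schmidt orthonormalisation. Let $h=\sum_{i<j}h_ie_i$ be the projection of $a$ onto their span. Since $a_i^\top a_j=-b_i^\top b_j$,
\begin{equation}\label{eq:h}
\sum_{i\le l}h_i^2\le C\beta^2\sum_{i\le l}\beta_i^2\quad(l<j),\qquad\text{and so}\qquad|h|\le C\beta x .
\end{equation}
We have $a-h\in U_j$ and $|a-h|\ge1-|h|^2$. Hence $N(a-h)\ge N_j-|h|^2$, and
\begin{equation}\label{eq:balance}
r\beta^2\le\epsilon+|h|^2+N(a-h)-N(a).
\end{equation}
In particular $\kappa\beta^2\le x^2+2|h|$, so $\beta\le Cx$. For small $c$ it follows that $\beta\le\sqrt\mu$, $\epsilon\le\mu$ and $|h|\le\min(\mu,\beta/M)$.

\emph{Step 2: curvature.} For unit $w\in U$ let $D_w(t)=N(a+tw)+N(a-tw)-2N(a)$. Then
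\begin{equation}\label{eq:curv}
D_w(t)\le CrM^2t^2+2\mu t\qquad(t\ge\beta/M).
\end{equation}
With a Gaussian factor this follows from Lemma~\ref{lem:factor} and $r\ge\kappa$. In general, apply Proposition~\ref{prop} with $Y=a^\top X$, $B=b_j^\top X/\beta$, noise level $\beta/|a_j|$, and $A=w^\top X\,\mathbf 1_{|w^\top X|\le M}$. The truncation costs $2\mu t$, the Paley--Zygmund inequality bounds $c_B$ below in terms of $\sigma$, and
\[
N(v_j/|a_j|)-N(a)\le r\beta^2+|a_j|^{-1}-1\le Cr\beta^2 .
\]
This proves \eqref{eq:curv}. Since $D_w$ is convex and $D_w(0)=0$, we also get $D_w(t)\le t(CrM\beta+2\mu)$ for $0\le t\le\beta/M$.

\emph{Step 3: slopes.} Let $g$ be a subgradient of $N$ at $a$, and let $g_i=g^\top e_i$. Since $N(a-tw)\ge N(a)-tg^\top w$,
\begin{equation}\label{eq:taylor}
N(a+tw)\le N(a)+tg^\top w+D_w(t).
\end{equation}
Fix $l<j$ and put $G_l=(\sum_{i=l}^{j-1}g_i^2)^{1/2}$. Choose a unit $w\in\spn(e_l,\dots,e_{j-1})$ with $g^\top w=-G_l$. The vector $a-h+tw$ lies in $U_l$ and is at least as long as $a-h$. Thus $N(a+tw)\ge N_l-|h|^2-|h|$. Also $N(a)\le N_j+\epsilon$. For $t\ge\beta/M$, inequalities \eqref{eq:curv} and \eqref{eq:taylor} now give
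\[
tG_l\le N_j-N_l+3\mu+CrM^2t^2+2\mu t .
\]
Taking $t=(N_j-N_l+\mu)^{1/2}/M$ yields
\[
\sum_{i=l}^{j-1}g_i^2\le Cr^2M^2\sum_{i=l}^{j-1}q_i\qquad(l<j).
\]
The $x_i$ are nondecreasing, and $\beta_i^2/x_i\le2(x_i-x_{i-1})$. Summation by parts in the last display and in \eqref{eq:h} gives
\[
\sum_{i<j}g_i^2x_i\le Cr^2M^2y,\qquad\sum_{i<j}h_i^2/x_i\le C\beta^2x .
\]
By Cauchy--Schwarz, $|g^\top h|\le CrM\beta\sqrt{xy}$. If $j=1$, then $h=0$ and \eqref{eq:balance} is already the claim. Otherwise use \eqref{eq:taylor} with $tw=-h$ in \eqref{eq:balance}:
\[
r\beta^2\le\epsilon+C\beta^2x^2+CrM\beta\sqrt{xy}+C\beta x(rM\beta+\mu).
\]
For small $c$, the terms containing $\beta^2$ on the right total at most $r\beta^2/2$. Moreover $y\ge\mu x$, so $\mu x\le\sqrt{xy}$. Dividing by $r$ gives \eqref{eq:claim}.

\emph{Step 4: the recursion.} While the premise of \eqref{eq:claim} holds,
\[
x_j\le x_{j-1}+\frac{\beta_j^2}{2x_{j-1}}\le x_{j-1}+C\sqrt\epsilon+CM^2y_{j-1},\qquad y_j=y_{j-1}+q_jx_j .
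\]
So for any $\lambda>0$,
\[
x_j+\lambda y_j\le(1+\lambda q_j)(1+CM^2/\lambda)(x_{j-1}+\lambda y_{j-1}+C\sqrt\epsilon).
\]
We have $\sum_jq_j\le\bar q:=\SNR^{-2}+(kM^2)^{-1}$. The choice $\lambda=M\sqrt{k/\bar q}$ gives
\[
x_j\le\bar x:=Ck\sqrt\epsilon\,\exp(CM\sqrt k/\SNR).
\]
If $\bar x\le c\sqrt\mu/M=c/(kM^2)$, the induction runs up to $j=k$, and $\err(V)\le x_k\le\bar x$. Otherwise $\err(V)\le1\le kM^2\bar x/c$. Since $M^2\le Ck$, the theorem follows in both cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We need distributions whose index can be controlled uniformly in $k$. The next lemma, proved in Appendix~\ref{app:mix}, provides them.

\begin{lemma}\label{lem:mix}
There is an absolute constant $\delta_0\in(0,\frac1{10}]$ with the following property. For a finite vector $z$ with $z_i\ge0$ and $\sum_i\sqrt{z_i}<\delta_0$, let $h(z)$ be the $2$-Wasserstein distance from $\Phi$ of
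\[
\Big(1+\sum_i\tau_i\sqrt{z_i}\Big)^{1/2}Z,
\]
where $Z\sim\Phi$ and the fair signs $\tau_i$ are independent. Then $h$ is symmetric and continuous, with $h(0)=0$. Away from the origin it is $C^1$, and $0.99\le\sqrt{32/3}\;\partial_ih\le1.01$ for every $i$.
\end{lemma}

\paragraph{The construction.} Put
\[
L=10R^2,\qquad\Lambda=400L^4,\qquad K=4L\Lambda,\qquad\theta=\frac{\delta_0}{\sqrt L+K+2},\qquad c_0=\sqrt{3/32}\;\theta^2 .
\]
These constants depend only on $R$. Next put
\[
t_*=\lceil\log(1/\gamma)\rceil,\qquad m=\lceil30K^2t_*\rceil,\qquad\rho=K/\sqrt m .
\]
Choose $C_R$ so that $k\ge t_*m$. From now on, constants in $O(\cdot)$ depend only on $R$, and $\gamma$ is small in terms of $R$ and $\eta$. We use freely that $\rho^{-2}\asymp m\asymp\log(1/\gamma)$. In particular $\rho\le0.01$, and any fixed positive power of $\gamma$ is much smaller than any fixed power of $\rho$.

Let $e_1,\dots,e_p$ be the standard basis and $U=\spn(e_1,\dots,e_k)$. For $1\le t\le t_*$ define
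\[
\cB_t=\{(t-1)m+1,\dots,tm\},\qquad g_t=m^{-1/2}\sum_{i\in\cB_t}e_i,\qquad w_t=1-3(t-1)\rho^2\in[0.9,1],
\]
and let $g_0=0$. Define symmetric matrices $A_0,\dots,A_{t_*m}$ by
\[
u^\top A_0u=\sqrt L\,|P_Uu|^2,\qquad u^\top A_iu=\sqrt{w_t}\,u_i(u_i+\rho\,g_{t-1}^\top u)\quad(i\in\cB_t).
\]
Let $\Sigma=I+\theta\sum_i\tau_iA_i$, with independent fair signs $\tau_i$. Given $\Sigma$, let $X$ be centred Gaussian with covariance $\Sigma$.

For unit $u$, Cauchy--Schwarz gives $\sum_i|u^\top A_iu|\le\sqrt L+1+\rho\sqrt m<\delta_0/\theta$. So $X$ is as in Example~\ref{ex}. By Lemma~\ref{lem:mix}, on the unit sphere,
\[
f(u)=c_0Q(u),\qquad Q(u)=H\big(q_0(u),\dots,q_{t_*m}(u)\big),\qquad q_i(u)=(u^\top A_iu)^2,
\]
where $H(q)=h(\theta^2q)/c_0$ has all its partial derivatives in $[0.99,1.01]$. The same formula defines $Q$ near the sphere. Write $H_0(w)=H(L,w,0,\dots,0)$. Then $Q(e_i)=H_0(w_t)$ for $i\in\cB_t$.

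For unit $u\in U$ we have $q_0=L$ and $\sum_{i\ge1}q_i\le(1+\rho)^2$. Hence $0.99L\le H_0(0)\le Q(u)\le H_0(0)+1.1$. So Assumption~\ref{ass} holds with $\kappa_R=(0.99Lc_0)^2/2$. The maximum $d$ is attained in $U$ by \eqref{eq:sub}, and therefore
\[
\SNR^{-2}=1-d_{\min}^2/d^2\le\frac{2.2}{0.99L}\le\frac1{4R^2}.
\]

\begin{lemma}\label{lem:peaks}
Let $u$ be a unit vector.
\begin{enumerate}
\item[(a)] If $u_i^2\le3/4$ for all $i\le t_*m$, then $Q(u)\le H_0(0.9)-0.1$.
\item[(b)] If $u_i^2=1-\beta^2\ge3/4$ for some $i\in\cB_t$, then $Q(u)\le H_0(w_t)+1.01\rho^2-0.6\beta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Always $q_0\le L$. In (a), $\sum_{i\ge1}q_i\le(\sqrt{3/4}+\rho)^2\le0.77$, while $H_0(0.9)\ge H_0(0)+0.89$. In (b), $(|u_i|+\rho\beta)^2\le1+\rho^2$ gives $q_i\le w_t-0.9\beta^2+\rho^2$. The other $q_l$ with $l\ge1$ sum to at most $\beta^2(\beta+\rho)^2\le0.27\beta^2$. Both parts now follow from the bounds on the partial derivatives of $H$.
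\end{proof}

All the information we need about the sample is in the next lemma, proved in Appendix~\ref{app:noise}. Put $\varsigma=\sqrt\gamma/c_0$.

\begin{lemma}\label{lem:noise}
With probability tending to one, there are $\chi_1,\dots,\chi_{t_*m}\in W$ such that the following hold.
\begin{enumerate}
\item[(a)] $|\hat f-f|=O(\sqrt\gamma)$ uniformly on the unit sphere.
\item[(b)] For each $t$, the Gram matrix of $(\chi_i)_{i\in\cB_t}$ lies between $0.9\varsigma^2I$ and $1.1\varsigma^2I$.
\item[(c)] For every output of \eqref{eq:proc}, every $j$, and every $i\le t_*m$ with $|\hat v_j-e_i|\le1/2$, there is a vector $\nu_j$ with
\[
\nabla Q(\hat v_j)+\nu_j\in\spn(\hat v_1,\dots,\hat v_j),\qquad|\nu_j-\chi_i|=O\big(\sqrt\gamma\,|\hat v_j-e_i|+\gamma\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We work on the event of Lemma~\ref{lem:noise} and write $v_j=\hat v_j$. We may change the sign of any $v_j$. We may also relabel coordinates inside a block, since this changes neither $Q$ nor the $g_t$. For $j\le t_*m$ decompose
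\[
v_j=\alpha_je_j+y_j+z_j,\qquad y_j\in W\oplus\spn(e_1,\dots,e_{j-1}),\quad z_j\in F_j:=\spn(e_{j+1},\dots,e_k).
\]
Put $\zeta_j=(\sum_{i\le j}|z_i|^2)^{1/2}$. Call step $j$ \emph{regular} if $\alpha_j\ge\sqrt{1-4\rho^2}$. Our induction hypothesis is
\[
(\mathrm H_j)\qquad\text{steps }1,\dots,j-1\text{ are regular, and }\zeta_{j-1}\le\rho^3 .
\]
It is trivially true for $j=1$. Below we assume $(\mathrm H_j)$, and $t$ denotes the index of the block containing $j$. Steps 1--4 show that the tilt towards $W$ grows geometrically. Step 5 shows that the hypothesis persists until this tilt is large.

\emph{Step 1: step $j$ is regular.} The projection of $e_j$ onto $\spn(v_1,\dots,v_{j-1})$ has norm at most $\zeta_{j-1}$. So some feasible unit vector lies within $2\rho^3$ of $e_j$. By Lemma~\ref{lem:noise}(a),
\[
Q(v_j)\ge H_0(w_t)-O(\rho^3).
\]
By Lemma~\ref{lem:peaks}(a), some coordinate $i\le t_*m$ of $v_j$ has square larger than $3/4$. This $i$ is not in a later block, by Lemma~\ref{lem:peaks}(b) and $H_0(w_{t+1})\le H_0(w_t)-2.97\rho^2$. It is not smaller than $j$, because then $v_j\perp v_i$ and $|v_i-e_i|\le3\rho$. So we may relabel to have $i=j$ and $\alpha_j>0$. Lemma~\ref{lem:peaks}(b) then gives $1-\alpha_j^2\le4\rho^2$.

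\emph{Step 2: the first-order condition.} Differentiating $q_0$ and $q_j$ gives
\[
\nabla Q(v_j)=r_jP_Uv_j+s_je_j+\rho s_j'g_{t-1}+\varrho_j,
\]
where $r_j\in[3.9L,4.1L]$, $s_j\in[3.5,4.1]$ and $s_j'\in[1.7,2.1]$. The remainder $\varrho_j\in U$ comes from the other $q_l$. For $l\in\cB_{t'}\setminus\{j\}$ and $u=v_j$ we have $|u_l|\le2\rho$, so
\[
\nabla q_l(u)=O(\rho^2|u_l|)\,e_l+O(\rho^2u_l^2)\,g_{t'-1}.
\]
The vector $g_{t'-1}$ has a component in $F_j$ only if $l>j$. Hence
\begin{equation}\label{eq:rem}
|\varrho_j|=O(\rho^3),\qquad|P_{F_j}\varrho_j|=O(\rho^2|z_j|).
\end{equation}
Apply Lemma~\ref{lem:noise}(c) and subtract $r_jv_j$. For some coefficients $\lambda_j$ and $\lambda_{ij}$,
\begin{equation}\label{eq:stat}
s_je_j+\rho s_j'g_{t-1}-r_jP_Wy_j+\varrho_j+\nu_j=\lambda_jv_j+\sum_{i<j}\lambda_{ij}v_i,\qquad|\nu_j|\le2\varsigma .
\end{equation}
Taking inner products with $v_1,\dots,v_j$ gives $\lambda_j=s_j+O(\rho^2)\in[3.4,4.2]$ and
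\begin{equation}\label{eq:mult}
\Big(\sum_{i<j}\lambda_{ij}^2\Big)^{1/2}\le9L\rho,\qquad|\lambda_{ij}|=O(\rho|y_i|+\rho^3)\quad(i\in\cB_t,\ i<j).
\end{equation}

\emph{Step 3: a recursion for the tilt.} Put $\bar v_i=v_i-z_i$ and $\bar V_j=\spn(\bar v_1,\dots,\bar v_j)$. Define vectors $\ell_j\in W$ recursively by
\[
\cL_j=\sum_{i<j}\ell_ie_i^\top,\qquad\cJ_j=P_W-\cL_j,\qquad\ell_j=\cJ_jy_j/\alpha_j .
\]
Then $\cJ_j\bar v_i=0$ for $i<j$. The matrix with columns $\bar v_1,\dots,\bar v_{j-1}$ has smallest singular value at least $1-\zeta_{j-1}\ge1/2$. By counting dimensions, the kernel of $\cJ_j$ in $W\oplus\spn(e_1,\dots,e_{j-1})$ is
\begin{equation}\label{eq:graph}
\bar V_{j-1}=\spn(e_i+\ell_i:i<j).
\end{equation}
Thus $\ell_i$ is the tilt of $e_i$ towards $W$. The tilt of $g_t$ is $\pi_t=m^{-1/2}\sum_{i\in\cB_t}\ell_i$, and we set $\pi_0=0$.

Decompose $y_j=\cJ_j^\top\omega+y'$ orthogonally, with $\omega\in W$ and $y'\in\bar V_{j-1}$. For $i<j$ we have $y_j^\top\bar v_i=v_j^\top\bar v_i=-v_j^\top z_i$. Hence $|y'|\le2\zeta_{j-1}$. Let $S_j=\cL_j\cL_j^\top$, viewed as an operator on $W$. Then
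\[
\alpha_j\ell_j=(I+S_j)\omega,\qquad P_Wy_j=\omega+\cL_jy',\qquad|\cJ_j^\top\omega|^2=\omega^\top(I+S_j)\omega\le|\ell_j|^2 .
\]
In particular,
\begin{equation}\label{eq:y}
|y_j|\le|\ell_j|+2\zeta_{j-1}.
\end{equation}
Now apply $\cJ_j$ to \eqref{eq:stat}. We have $\cJ_je_j=0$, $\cJ_jg_{t-1}=-\pi_{t-1}$, $\cJ_jv_j=\alpha_j\ell_j$, and $\cJ_jv_i=-\cL_jz_i$ for $i<j$. Using \eqref{eq:rem} and \eqref{eq:mult}, we obtain
\begin{equation}\label{eq:ell}
\ell_j=\Theta_j\big(-\rho s_j'\pi_{t-1}+P_W\nu_j\big)+O(\rho^3\|\cL_j\|),\qquad\Theta_j=\alpha_j^{-1}\big(\lambda_jI+r_j(I+S_j)^{-1}\big)^{-1}.
\end{equation}
However large $\cL_j$ is, the operator $\Theta_j$ is symmetric with spectrum in $[\frac1{5L},\frac13]$. Moreover $\|\Theta_j-\vartheta_jI\|=O(\|\cL_j\|)$, where $\vartheta_j=\alpha_j^{-1}(\lambda_j+r_j)^{-1}\in[\frac1{5L},\frac1{3L}]$.

\emph{Step 4: the tilt grows geometrically.} We prove two statements by a joint induction. First, whenever $(\mathrm H_j)$ holds,
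\begin{equation}\label{eq:ellbound}
|\ell_j|\le\rho|\pi_{t-1}|+\varsigma .
\end{equation}
Second, whenever $(\mathrm H_{tm+1})$ holds,
\begin{equation}\label{eq:growth}
\frac{\varsigma}{6L}\le|\pi_1|\le\varsigma\quad\text{if }t=1,\qquad\Lambda|\pi_{t-1}|\le|\pi_t|\le K|\pi_{t-1}|\quad\text{if }t\ge2 .
\end{equation}
The earlier instances of these statements give
\[
\|\cL_j\|\le\Big(\sum_{i<j}|\ell_i|^2\Big)^{1/2}\le2K|\pi_{t-1}|+\sqrt{tm}\,\varsigma .
\]
The error term in \eqref{eq:ell} is therefore $O(\rho^3|\pi_{t-1}|+\rho\varsigma)$. The main term has norm at most $0.7\rho|\pi_{t-1}|+\frac23\varsigma$. This proves \eqref{eq:ellbound}.

Now suppose $(\mathrm H_{tm+1})$ holds. For $j\in\cB_t$, inequality \eqref{eq:y} gives $|v_j-e_j|=O(|\ell_j|+\rho^3)$. By Lemma~\ref{lem:noise}(c),
\[
\Theta_jP_W\nu_j=\vartheta_j\chi_j+O\big(\sqrt\gamma\,(\|\cL_j\|+|\ell_j|+\rho^3)\big).
\]
Sum \eqref{eq:ell} over the block and divide by $\sqrt m$:
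\[
\pi_t=-\Big(\frac Km\sum_{j\in\cB_t}s_j'\Theta_j\Big)\pi_{t-1}+\frac1{\sqrt m}\sum_{j\in\cB_t}\vartheta_j\chi_j+O\big(\rho^2|\pi_{t-1}|+\rho\sqrt t\,\varsigma\big).
\]
The operator in parentheses is symmetric with spectrum in $[1.36\Lambda,0.7K]$. By Lemma~\ref{lem:noise}(b), the middle term has norm between $0.18\varsigma/L$ and $0.35\varsigma/L$. This gives \eqref{eq:growth} for $t=1$. For $t\ge2$ we know that $|\pi_{t-1}|\ge\Lambda^{t-2}\varsigma/(6L)$. So the last two terms together have norm at most $3|\pi_{t-1}|$, and \eqref{eq:growth} follows.

\emph{Step 5: the unused coordinates stay small.} Assume in addition that $|\pi_{t-1}|\le2/\eta$. We show that $\zeta_j\le\rho^3$, which together with Step 1 is $(\mathrm H_{j+1})$.

Since $\chi_j\in W$, Lemma~\ref{lem:noise}(c) with \eqref{eq:y}, \eqref{eq:ellbound} and \eqref{eq:growth} gives
\[
|P_{F_j}\nu_j|=O\big(\gamma K^t+\sqrt\gamma\,(\zeta_{j-1}+|z_j|)\big).
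\]
So errors along the unused coordinates start at order $\gamma$, whereas the tilt towards $W$ starts at order $\sqrt\gamma$. Projecting \eqref{eq:stat} onto $F_j$ gives
\[
\lambda_jz_j=P_{F_j}\Big(\varrho_j+\nu_j-\sum_{i<j}\lambda_{ij}z_i\Big).
\]
Use the first bound in \eqref{eq:mult} for the earlier blocks. For the current block use the second bound, together with $|y_i|\le\rho|\pi_{t-1}|+O(\rho^3)$. With \eqref{eq:rem}, this yields
\[
|z_j|\le4L\rho\,\zeta_{(t-1)m}+O(\gamma K^t)+O\big(\rho^2(|\pi_{t-1}|+\rho)\big)\sum_{i\in\cB_t,\ i<j}|z_i| .
\]
The same inequality holds for the earlier indices of the block. Since $m\rho^2=K^2$, the discrete Gr\"onwall inequality gives
\[
\max_{i\in\cB_t,\ i\le j}|z_i|\le\big(4L\rho\,\zeta_{(t-1)m}+O(\gamma K^t)\big)\,e^{O(|\pi_{t-1}|+\rho)} .
\]
Consequently
\[
\zeta_j\le\big(5LK\,\zeta_{(t-1)m}+O(\sqrt m\,\gamma K^t)\big)\,e^{O(|\pi_{t-1}|)} .
\]
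Iterate this over the blocks. By \eqref{eq:growth} we have $\sum_{t'<t}|\pi_{t'}|\le4/\eta$, so
\[
\zeta_j\le e^{O(1/\eta)}\sqrt m\,\gamma\,(5LK)^t .
\]
Our constants satisfy $5LK=\Lambda^{3/2}$. Also, \eqref{eq:growth} and $|\pi_{t-1}|\le2/\eta$ give $\Lambda^t=O(\eta^{-1}\gamma^{-1/2})$. Thus $\zeta_j\le e^{O(1/\eta)}\sqrt m\,\gamma^{1/4}\le\rho^3$ for small $\gamma$.

\emph{Step 6: conclusion.} By Step 5, the induction completes block $t$ whenever $|\pi_{t-1}|\le2/\eta$. Since $\Lambda^{t_*}\ge1/\gamma$, we have $\Lambda^{t_*-1}\varsigma/(6L)>2/\eta$. So there is a first $t\le t_*$ with $|\pi_t|>2/\eta$, and $(\mathrm H_{tm+1})$ holds.

By \eqref{eq:graph}, $g_t+\pi_t\in\bar V_{tm}$. After normalisation, this vector has a $U$-component of norm at most $\eta/2$. Every unit vector of $\bar V_{tm}$ is within $2\rho^3$ of $\hat V$. Hence $\hat V$ contains a unit vector $v$ with $|P_Uv|\le\eta$.

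Since $\dim\hat V=\dim U$, there is also a unit $u\in U$ with $|P_{\hat V}u|\le\eta$. It lies within $2\eta$ of a unit vector orthogonal to $\hat V$. By Lemma~\ref{lem:noise}(a), $\hat f(\hat v_{k+1})\ge d_{\min}-2\eta-O(\sqrt\gamma)\ge d_{\min}-3\eta$.
\end{proof}

\appendix

\section{Proof of Corollary~\ref{cor:upper}}\label{app:cor1}
Put $\gamma=p/n\le1$ and $\hat\Sigma=\frac1n\sum_iX_iX_i^\top$. Let $F_u$ and $\hat F_u$ be the distribution functions of $u\sharp\Psi$ and $u\sharp\Psi_n$. With probability at least $1-Ce^{-p}$,
\[
\|\hat\Sigma-I\|\le C\sqrt\gamma,\qquad\sup_{u,y}|\hat F_u(y)-F_u(y)|\le C\sqrt\gamma .
\]
The first is the subgaussian covariance bound \cite[Theorem 4.6.1]{Ver18}. The second is the uniform law for half-spaces \cite[Theorem 8.3.23]{Ver18}, combined with the bounded differences inequality. On this event, Chebyshev's inequality also gives $|\hat F_u(y)-F_u(y)|\le C/y^2$ for unit $u$.

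Concavity and symmetry give $|\cI(x)-\cI(x')|\le\cI(|x-x'|)\le C|x-x'|^{9/10}$. So by \eqref{eq:iso},
\[
|\hat f(u)^2-f(u)^2|\le C\sqrt\gamma+C\int_\R\min(\sqrt\gamma,y^{-2})^{9/10}\,dy\le C\gamma^{1/5}=:\epsilon .
\]
Theorem~\ref{thm:upper} now gives the bound on $\err(\hat V)$.

For $j\le k$, some unit vector of $U$ is feasible at step $j$, so $\hat f(\hat v_j)^2\ge d_{\min}^2-\epsilon$. For $j>k$ we have $|P_U\hat v_j|\le\err(\hat V)$, because $\hat v_j\perp\hat V$ and $\dim\hat V=\dim U$. Then \eqref{eq:sub} gives $\hat f(\hat v_j)^2\le d_W^2+2\err(\hat V)^2+\epsilon$. For small $c$, the stated threshold separates the two groups. \qed

\section{Proofs of Corollaries~\ref{cor:ratio} and~\ref{cor:stop}}
The upper bounds in Corollary~\ref{cor:ratio} follow from Corollary~\ref{cor:upper}, since $\SNR\ge1$. For the lower bound, apply Theorem~\ref{thm:lower} with $\eta=1/2$ and $\gamma=\exp(-\sqrt{k/C_R})$. Its distributions have a Gaussian factor of size $1/\sqrt2$, and they give $\err(\hat V)\ge\sqrt3/2$ with probability tending to one.

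For Corollary~\ref{cor:stop}, note that $\delta^2=\SNR^{-2}\le1/4$, so the rule is defined. Lemma~\ref{lem:peaks}(a) gives $d-d_{\min}\ge f(e_1)-f(g_1)\ge0.1c_0$. Also $d_{\min}=d\sqrt{1-\delta^2}\ge d(1-\delta^2)$, so $\delta^2d\ge0.1c_0$. Thus
\[
\sqrt{1-4\delta^2}\,d+\delta^2d/2\le d(1-\delta^2)-\delta^2d/2\le d_{\min}-0.05c_0 .
\]
Take $\eta\le0.01c_0$. The values $\hat f(\hat v_j)$ are nonincreasing, so by Theorem~\ref{thm:lower} the first $k+1$ of them exceed the threshold with probability tending to one. \qed

\section{Proof of Lemma~\ref{lem:factor}}\label{app:factor}
Write $F(y)=\E\,\Phi((y-Y')/s)$. By Jensen's inequality,
\[
F'(y)=s^{-1}\E\,\cI\big(\Phi((y-Y')/s)\big)\le s^{-1}\cI(F(y)).
\]
So $T'=F'/\cI(F)\le1/s$.

Let $\psi$ be a primitive of $T^{-1}$. Then $\psi''\ge s$, and $\psi$ is $\Phi$-integrable because $T^{-1}$ is monotone and belongs to $L^2(\Phi)$. For any $Z\sim\Phi$,
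\[
\psi(Z)\ge\psi(T(Y))+Y(Z-T(Y))+\tfrac s2(Z-T(Y))^2 .
\]
Put $x=\|Z-T(Y)\|_2$. Taking expectations gives $\E[YZ]\le N(Y)-sx^2/2$. Therefore
\[
\E[(Y+A)Z]\le N(Y)+\E[AT(Y)]+\|A\|_2\,x-sx^2/2 .
\]
Maximising over $x$ proves the first inequality of the lemma. If $Z$ is optimal, the left side is at least $\E[(Y+A)T(Y)]=N(Y)+\E[AT(Y)]$. This forces $x\le2\|A\|_2/s$. \qed

\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}
Symmetry, continuity and $h(0)=0$ are clear. Suppose $0<\sum_i\sqrt{z_i}<\delta\le1/10$. Put
\[
\Xi=\sum_i\tau_i\sqrt{z_i},\qquad v=\E\Xi^2=\sum_iz_i,\qquad\psi_y(x)=\Phi\big(y/\sqrt{1+x}\big).
\]
The mixture has variance one and distribution function $F(y)=\E\psi_y(\Xi)$. By the heat equation,
\[
\psi_y''(x)=\tfrac14(1+x)^{-2}\varphi'''\big(y/\sqrt{1+x}\big).
\]
Hence $\int y\,\psi_y''(x)\,dy=0$, and $|\psi_y''(x)|\le C(1+|y|^3)e^{-y^2/2.2}$ for $|x|\le1/10$.

Let $\Xi_i$ be $\Xi$ with $\tau_i$ replaced by a uniform variable on $[-1,1]$. Then $\partial_{z_i}F(y)=\frac12\E\psi_y''(\Xi_i)$, also at $z_i=0$. The value $T(y)=\Phi^{-1}(F(y))$ lies between $y/\sqrt{1+\delta}$ and $y/\sqrt{1-\delta}$. We may therefore differentiate $h^2=2-2\int\cI(F)$ under the integral sign. We obtain the continuous partial derivatives
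\[
\partial_i(h^2)=\int T(y)\,\E\psi_y''(\Xi_i)\,dy=\int(T(y)-y)\,\E\psi_y''(\Xi_i)\,dy .
\]
By Taylor's theorem, $F(y)-\Phi(y)=\frac v2\psi_y''(x_y)$ for some $|x_y|\le\delta$. By the mean value theorem, $T(y)-y=(F(y)-\Phi(y))/\varphi(y')$ for some $y'$ between $y/\sqrt{1+\delta}$ and $y/\sqrt{1-\delta}$. Thus
\[
\frac{\partial_i(h^2)}v=\int\frac{\psi_y''(x_y)\,\E\psi_y''(\Xi_i)}{2\varphi(y')}\,dy .
\]
The integrand is bounded by $C(1+y^6)\exp(-y^2/1.1+y^2/1.8)$, which is integrable. As $\delta\to0$, it converges for each $y$ to $\varphi'''(y)^2/(32\varphi(y))$, uniformly in $z$, in $i$ and in the length of $z$. This limit has integral $3/16$.

So $\partial_i(h^2)=(3/16+o(1))v$ uniformly. Integrating along the segment from $0$ to $z$ gives $h^2=(3/32+o(1))v^2$. Hence $\partial_ih=\sqrt{3/32}+o(1)$, and any small enough $\delta_0$ works. \qed

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}
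Here $k$, $\gamma$ and $\Psi_0$ are fixed while $n\to\infty$.

\emph{A uniform coupling.} We first prove a variant of the Wasserstein bounds of \cite{MZ22}, using the conditioning argument of Schechtman \cite{Sch06}. For a two-dimensional subspace $E\subset W$, let $D_E$ be the $2$-Wasserstein distance between the images of $\Psi_n$ and $\Psi$ under the map
\[
x\mapsto\gamma^{-1/2}P_Ux+P_Ex .
\]
For a deterministic $E$, this compares a fixed law on $\R^{k+2}$ with its empirical measure. So $D_E\to0$ in probability.

Condition on the $P_UX_l$, and let $G$ be the standard Gaussian matrix whose rows are the $P_WX_l$. Suppose $E$ and $E'$ have orthonormal bases $(w,w_2)$ and $(w',w_2)$. Then $D_E=\phi(Gw,Gw_2)$ and $D_{E'}=\phi(Gw',Gw_2)$ for the same $n^{-1/2}$-Lipschitz function $\phi$. The vector $G(w-w')$ is independent of the pair $(G(w+w'),Gw_2)$. Given this pair, $D_E-D_{E'}$ is an odd $n^{-1/2}$-Lipschitz function of $G(w-w')$. By Gaussian concentration, it is subgaussian with parameter $|w-w'|/\sqrt n$.

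Using principal vectors, any two planes $E,E'$ are joined by two such moves, each with $|w-w'|\le\sqrt2\|P_E-P_{E'}\|$. In the metric $\|P_E-P_{E'}\|$, the set of planes has covering numbers at most $(C/\epsilon)^{2p}$. Dudley's inequality \cite[Theorem 8.1.6]{Ver18} gives $\sup_{E,E'}|D_E-D_{E'}|\le C\sqrt{p/n}$ with probability at least $1-2e^{-p}$. Therefore $\sup_ED_E\le C\sqrt\gamma$ with probability tending to one, where $C$ is absolute.

On this event, for any $u,x\in\R^p$ there is a coupling of $\hat X\sim\Psi_n$ and $X\sim\Psi$ such that
\begin{equation}\label{eq:coupling}
\|y^\top(\hat X-X)\|_2\le C\big(\sqrt\gamma\,|P_Wy|+\gamma|y|\big)\qquad\text{for all }y\in U+\spn(u,x).
\end{equation}
Here and below, expectations involving $\hat X$ are taken with the sample fixed. Taking $y=u$ proves (a).

\emph{The vectors $\chi_i$.} For unit $u$, let $T_u$ be the increasing map that takes $u\sharp\Psi$ to $\Phi$. Put $\xi_u(x)=u^\top x-T_u(u^\top x)$, so that $\|\xi_u(X)\|_2=f(u)$. Define
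\[
\chi_i=\frac1{c_0f(e_i)}\cdot\frac1n\sum_{l=1}^n\xi_{e_i}(X_l)\,P_WX_l .
\]
Given the $P_UX_l$, these vectors are jointly Gaussian, and independent across their $p-k$ coordinates. By the law of large numbers,
\[
\chi_i^\top\chi_{i'}\longrightarrow\varsigma^2\,\frac{\E[\xi_{e_i}(X)\xi_{e_{i'}}(X)]}{f(e_i)f(e_{i'})}\qquad\text{in probability}.
\]
If $i\ne i'$ lie in the same block, then $\Sigma_{ii'}=0$. The two coordinates are then conditionally independent centred Gaussians. Since $\xi_{e_i}$ is odd, the limit is zero. This proves (b).

\emph{The first-order condition.} Let $u=\hat v_j$. We have $\hat f(u)^2=u^\top\hat\Sigma u+1-2\hat N(u)$, where $\hat N$ is the support function of the compact convex set
\[
\big\{\E[\hat X\hat Z]:(\hat X,\hat Z)\text{ is a coupling of }\Psi_n\text{ and }\Phi\big\}.
\]
Maximality of $u$ gives $\max_{g\in\partial\hat N(u)}x^\top(g-\hat\Sigma u)\ge0$ for all $x\perp\hat v_1,\dots,\hat v_j$. By the separation theorem, some $g\in\partial\hat N(u)$ has $g-\hat\Sigma u\in\spn(\hat v_1,\dots,\hat v_j)$. In other words, there is $\hat Z\sim\Phi$, optimally coupled with $u^\top\hat X$, such that $\hat\xi=u^\top\hat X-\hat Z$ satisfies
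\[
\E[\hat X\hat\xi]\in\spn(\hat v_1,\dots,\hat v_j).
\]
At the population level, the function $u'\mapsto\E(u'^\top X-T_u(u^\top X))^2$ majorises $f^2$ and equals it at $u$. Their gradients along the sphere therefore agree. So $\E[X\xi_u(X)]-c_0f(u)\nabla Q(u)$ is a multiple of $u$. The inclusion in (c) thus holds with
\[
\nu_j=\frac{\E[\hat X\hat\xi]-\E[X\xi_u(X)]}{c_0f(u)} .
\]

It remains to compare $\nu_j$ with $\chi_i$. Put $\Delta=|u-e_i|+\sqrt\gamma$. Fix a unit $x$, and glue the coupling \eqref{eq:coupling} to $(\hat X,\hat Z)$. Lemma~\ref{lem:factor} gives
\[
\|\hat\xi-\xi_u(X)\|_2=O(\sqrt\gamma\,\Delta),\qquad\|\xi_u(X)-\xi_{e_i}(X)\|_2=O(\Delta),\qquad\|\xi_{e_i}(\hat X)-\xi_{e_i}(X)\|_2=O(\gamma).
\]
Use these three bounds in turn, together with \eqref{eq:coupling} and $\E[\xi_{e_i}(X)P_WX]=0$:
\begin{align*}
c_0f(u)\,x^\top\nu_j&=\E\big[x^\top(\hat X-X)\,\xi_u(X)\big]+O(\sqrt\gamma\,\Delta)\\
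&=\E\big[x^\top P_W(\hat X-X)\,\xi_{e_i}(X)\big]+O(\sqrt\gamma\,\Delta)\\
&=c_0f(e_i)\,x^\top\chi_i+O(\sqrt\gamma\,\Delta).
\end{align*}
Finally, $f(u)\ge0.99c_0L|P_Uu|^4$ is bounded below in terms of $R$. Also $|f(u)-f(e_i)|\le\Delta$ and $|\chi_i|=O(\sqrt\gamma)$. Since $x$ was arbitrary, $|\nu_j-\chi_i|=O(\sqrt\gamma\,\Delta)$, which proves (c). \qed

\end{document}
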